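# Tight Limits on Randomization for Online Peak-Injection Minimization with Lossy Energy Storage

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mo, Su, and Chen determined the optimal deterministic competitive ratio (CR) $\pi^*$ for minimizing the peak injection of a renewable plant with energy storage, and asked how randomization can improve on it. We determine the largest possible improvement against an oblivious adversary, assuming a positive offline peak. Let $\rho$ be the round-trip efficiency. We prove that every randomized algorithm has an input on which the expectile of level $1/(1+\rho)$ of its realized ratio is at least $\pi^*$. Conversely, for every storage device and every bounded random variable $X\ge1$, we construct an instance in which $\pi^*$ is at least the expectile of $X$, yet the ratio of a randomized algorithm is stochastically dominated by $(1+\epsilon)X$ on all inputs. These instances use time-varying generation bounds and long horizons. Consequently, the expected CR is always at least $1+\rho(\pi^*-1)$, and the factor $\rho$ is best possible. Under conditional value-at-risk at level $\beta$, randomization helps on some instance if and only if $\beta<1-\rho$. We also obtain tight bounds for limited randomness, limited uncertainty, and finite horizons.**

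***Index Terms*—Energy storage management, randomized online algorithms, lower bounds, expectiles.**

## Nomenclature

| | |
|---|---|
| $T$ | number of time slots |
| $\boldsymbol e,\ \mathcal E$ | generation profile and set of possible profiles |
| $\boldsymbol e^t$ | profile $\boldsymbol e$ with the entries after slot $t$ set to their lower bounds |
| $c,\ \eta_c,\ \eta_d$ | capacity and charge/discharge efficiencies |
| $\bar\delta_c,\ \bar\delta_d$ | charge/discharge rate limits |
| $\rho,\ C$ | round-trip efficiency $\eta_c\eta_d$ and normalized capacity $c/\eta_c$ |
| $v(\boldsymbol e)$ | optimal offline peak injection |
| $R(\boldsymbol e)$ | realized online-to-offline ratio |
| $\pi^*$ | optimal deterministic CR |
| $X\preceq Y$ | $\Pr(X>y)\le\Pr(Y>y)$ for all $y$ |
| $[n],\ [x]^+$ | $\{1,\dots,n\}$ and $\max\{x,0\}$ |

## I. Introduction

A wind or solar plant can lower its peak injection into the grid by storing energy when generation is high and releasing it later. Because generation is uncertain, the operator must decide how much room to keep in the storage before knowing how much will be needed.

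Mo, Su, and Chen [1] formulated this task as online peak-injection minimization (PIM). The generation of each slot lies in a known interval, and the storage is lossy. A bilinear constraint forbids charging and discharging in the same slot. Their algorithm pCR-PIM attains the best competitive ratio (CR) $\pi^*$ among deterministic algorithms. They left open how much randomization can add.

In a convex problem, randomization adds nothing, since one can replace random decisions by their means. The bilinear constraint breaks this argument. Let $\rho$ be the round-trip efficiency. Injecting one unit less than the generation uses one unit of room, whereas injecting one unit more frees $1/\rho$ units. A rare large discharge could therefore pay for many small savings.

There are two obstacles to this plan. First, a large injection remains in the peak until a later rise of the offline optimum masks it. Second, the adversary may choose any profile within the intervals, so it can withhold that rise. We construct instances that overcome both obstacles, and we prove that their gain is the largest possible. Throughout, the adversary is oblivious and the offline peak is positive. Our contributions are as follows.

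▷ We prove in Section IV a lower bound that holds on every instance. Each randomized algorithm has an input on which its realized ratio $R$ satisfies
$$\mathbb E[R-\pi^*]^+\ \ge\ \rho\,\mathbb E[\pi^*-R]^+ .$$
That is, pCR-PIM is optimal among randomized algorithms when they are judged by the expectile of level $1/(1+\rho)$.

▷ We prove the converse in Section V. Fix any storage device and any bounded distribution on $[1,\infty)$ with expectile $\pi$. There is an instance with $\pi^*\ge\pi$ on which this distribution, enlarged by a factor $1+\epsilon$, bounds the ratio of a randomized algorithm on every input. The instance uses time-varying generation intervals and a long horizon.

▷ We derive in Section VI the smallest fraction of the excess $\pi^*-1$ that randomization can leave, as an infimum over instances. In expectation, it is $\rho$. It is $\rho+(1-\rho)/n$ for mixtures of $n$ deterministic algorithms, and also for instances with $n-1$ uncertain slots. Under conditional value-at-risk (CVaR) at level $\beta$, it is $\min\{1,\rho/(1-\beta)\}$. For a fixed lossy device and a fixed lower bound $\pi>1$ on $\pi^*$, instances of horizon $T$ approach the limiting expected CR at the rate $\Theta(\log\log T/\log T)$.

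Our bounds are tight over the class of instances. They do not give the optimal randomized CR of each individual instance. The proofs are collected in the Appendix.

## II. Related Work

### A. Online Peak Minimization with Inventory Constraints

Keeping the online cost at a fixed multiple of an offline benchmark is an established idea. It appears in minimax resource scheduling [2], peak shaving with batteries [3], electric vehicle charging [4], and the CR-Pursuit framework [5]. The closest work is [1], which shows that this idea is optimal for PIM among deterministic algorithms. We use its reference inputs and its charging rule. Our lower bound also starts from its adversary, which follows a worst-case profile and may switch to the lower bounds at any slot.

### B. Randomization in Energy Scheduling

Randomization improves the optimal CR in peak-aware economic dispatching [6]. It gives no improvement in discharge-only peak-demand minimization [7, Prop. 4.1], which is a convex problem. The same holds for lossless PIM by the standard averaging argument, so our interest is in $\rho<1$. Our algorithm applies a random shift to geometrically spaced scales, a familiar device from doubling methods [8]. It is barely random in the sense of [9]. The new ingredient is an instance that forces the adversary to pass through those scales.

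### C. Risk-Sensitive Competitive Analysis

Dinitz et al. [10] studied ski rental under constraints on the tail of the realized ratio, and Basiak et al. [11] studied pure tail constraints further. Christianson et al. [12] introduced the CVaR competitive ratio. For discrete ski rental and one-max search, they found risk levels beyond which deterministic algorithms are optimal. We obtain such a threshold for PIM from a characterization of entire distributions.

Expectiles are due to Newey and Powell [13], and their role as risk measures is studied in [14]. Inequalities between expectiles and CVaR are known [15]; we prove the elementary one that we need. In PIM, the expectile arises from the storage dynamics.

## III. System Modeling and Problem Formulation

### A. System Modeling

We adopt the model of [1]. A *device* has capacity $c>0$, efficiencies $\eta_c,\eta_d\in(0,1]$, and rate limits $\bar\delta_c,\bar\delta_d>0$. It starts empty. At slot $t\in[T]$, the plant generates $e_t\ge0$, charges $\delta^c_t$, and discharges $\delta^d_t$. The state of charge and the injection are
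$$s_t=s_{t-1}+\eta_c\delta^c_t-\delta^d_t/\eta_d,\qquad f_t=e_t-\delta_t^c+\delta_t^d .$$

### B. Problem Formulation

The offline problem is
$$\begin{aligned}\textbf{PIM:}\quad \min\ &\max_{t\in[T]}f_t\\ \text{subject to }\ &0\le\delta^c_t\le\min\{e_t,\bar\delta_c\},\quad 0\le\delta^d_t\le\bar\delta_d,\\ &\delta^c_t\delta^d_t=0,\quad 0\le s_t\le c,\qquad\forall t\in[T].\end{aligned}$$
Let $v(\boldsymbol e)$ be its optimal value. An *instance* consists of a device, a horizon $T$, and a bounded set $\mathcal E=\prod_t[\underline e_t,\overline e_t]$. Slot $t$ is *uncertain* if $\underline e_t<\overline e_t$. We require $v(\underline{\boldsymbol e})>0$ of every instance, so that all ratios are defined.

An online algorithm knows the instance and decides at slot $t$ from $e_1,\dots,e_t$. It must be feasible for all $\boldsymbol e\in\mathcal E$. A randomized algorithm is a probability distribution over deterministic ones, and the input does not depend on the random choice. The *realized ratio* is the bounded random variable
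$$R(\boldsymbol e)=\max_{t\in[T]} f_t\,/\,v(\boldsymbol e)\ \ge 1 .$$
The expected CR is $\sup_{\boldsymbol e\in\mathcal E}\mathbb E R(\boldsymbol e)$. We write $\pi^*$ for the infimum of the CR over deterministic algorithms.

### C. Feasible Injection Caps

Put $\rho=\eta_c\eta_d$ and $C=c/\eta_c$, and define
$$g(x)=\min\{x,\ x/\rho\},\qquad \hat g(x)=g(\max\{x,-\bar\delta_d\}).$$
The function $g$ is increasing, positively homogeneous, and superadditive. By the bilinear constraint, every feasible schedule satisfies
$$(s_t-s_{t-1})/\eta_c=g(e_t-f_t)=\hat g(e_t-f_t).\tag{1}$$
We call caps $\theta_1,\dots,\theta_T\ge0$ *feasible* for $\boldsymbol e$ if some feasible schedule has $f_t\le\theta_t$ for all $t$.

**Lemma 1.** *The caps are feasible if and only if $e_t-\theta_t\le\bar\delta_c$ for all $t$, and*
$$\sum_{t\in J}\hat g(e_t-\theta_t)\le C\quad\text{for every interval }J\subseteq[T].\tag{2}$$
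*In that case, the following rule gives a feasible schedule that respects them:*
$$\delta^c_t=[e_t-\theta_t]^+,\qquad\delta^d_t=\min\{[\theta_t-e_t]^+,\ \bar\delta_d,\ \eta_ds_{t-1}\}.\tag{3}$$

The value $v(\boldsymbol e)$ is the least feasible constant cap. By Lemma 1, it is nondecreasing in $\boldsymbol e$ and 1-Lipschitz in the maximum norm.

Let $\boldsymbol e^t=(e_1,\dots,e_t,\underline e_{t+1},\dots,\underline e_T)$. The algorithm pCR-PIM$(\pi)$ is rule (3) with $\theta_t=\pi v(\boldsymbol e^t)$. For $\pi=\pi^*$, it is feasible and has CR $\pi^*$ [1, Lemma 1 and Thm. 1].

## IV. A Lower Bound for All Randomized Algorithms

### A. The Expectile of the Realized Ratio

**Definition 1.** *For a bounded random variable $X$, let $\mathrm{ex}_\rho(X)$ be the unique $y$ with $\mathbb E\,g(y-X)=0$, that is,*
$$\mathbb E[X-y]^+=\rho\,\mathbb E[y-X]^+ .$$

This is the expectile of level $1/(1+\rho)$. It is well defined because $y\mapsto\mathbb E g(y-X)$ is continuous with slope at least one. It is positively homogeneous and monotone under $\preceq$, and it equals the mean when $\rho=1$.

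For $z\ge0$, define
$$\phi(z)=1-g(1-z)=\frac{z-(1-\rho)\min\{z,1\}}{\rho}.\tag{4}$$
Thus $\phi$ is convex and increasing. It equals $z$ on $[0,1]$ and has slope $1/\rho$ afterwards. For $\pi>1$ and $X\ge1$,
$$\mathrm{ex}_\rho(X)\ge\pi\iff\mathbb E\,\phi\Big(\frac{X-1}{\pi-1}\Big)\ge1.\tag{5}$$

### B. The Lower Bound

All deterministic algorithms satisfy one weighted inequality, with weights that do not depend on the algorithm.

**Lemma 2.** *Let $1<\pi\le\pi^*$. There are a profile $\boldsymbol e\in\mathcal E$ and a nonempty set $U\subseteq[T]$ with the following property. Put $v_t=v(\boldsymbol e^t)$ and $\lambda_t=v_t/\sum_{r\in U}v_r$. For any deterministic online algorithm, let $P_t$ be its largest injection in slots $1,\dots,t$ on $\boldsymbol e$, and define $Z_t\ge0$ by*
$$(1+(\pi-1)Z_t)\,v_t=\max\{v_t,P_t\}.\tag{6}$$
*Then $1+(\pi-1)Z_t\le R(\boldsymbol e^t)$ for all $t$, and*
$$\sum_{t\in U}\lambda_t\,\phi(Z_t)\ge1.\tag{7}$$

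Taking expectations in (7) gives the first main result.

**Theorem 1.** *On every instance, every randomized online algorithm has an input $\boldsymbol e\in\mathcal E$ with $\mathrm{ex}_\rho(R(\boldsymbol e))\ge\pi^*$.*

## V. Instances That Match the Lower Bound

The second main result is a converse to Theorem 1.

**Theorem 2.** *Fix a device, a bounded random variable $X\ge1$, and $\epsilon\in(0,1]$. Let $\pi=\mathrm{ex}_\rho(X)$. There are an instance with this device and a randomized online algorithm such that*
$$\pi\le\pi^*\le(1+\epsilon)\pi\qquad\text{and}\qquad R(\boldsymbol e)\preceq(1+\epsilon)X\quad\forall\boldsymbol e\in\mathcal E .$$
*If $X$ is uniform on a list of $n\ge2$ values, with repetitions allowed, then the instance has only $n-1$ uncertain slots, and the algorithm is a uniform mixture of $n$ deterministic algorithms.*

### A. Idea of the Construction

The instance has $n$ long plateaus of geometrically increasing height, separated by one-slot gusts. The energy outside the plateaus is just enough to fill the storage. A deterministic algorithm must therefore inject nearly the full height of some plateau. A randomized algorithm can charge on some plateaus and discharge on others, and can choose their roles at random.

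To stop the adversary from exposing a large discharge, we append a long lull and a final surge, both known in advance. Even an offline schedule must release the energy of the gusts before the surge. Each gust thus raises the offline peak in proportion to its size. If the gusts are nearly full, the offline peak grows fast enough to mask the injections on earlier plateaus. If they fall short, the missing energy leaves room to store all remaining plateaus.

### B. The Instance

Let $n\ge2$ and $\epsilon\in(0,1)$, and let $p,x_1,\dots,x_n\ge1$ satisfy
$$\sum_{i=1}^ng(p-x_i)\le0.\tag{8}$$
Define
$$B=\min\{C,\bar\delta_c\},\qquad k=\lceil C/B\rceil,\qquad K=\lceil\max\{2p,x_1,\dots,x_n\}\rceil,$$
$$q=\Big\lfloor\frac{k+n}{\epsilon n\rho}\Big\rfloor+1,\qquad L=\Big\lceil\frac{3knqK^n}{\epsilon}+\frac{KB}{\bar\delta_d}\Big\rceil,\qquad\Lambda=\frac L\rho,$$
$$u_j=K^{j-n}B/\Lambda\quad(j\in[n]),\qquad\mu=\Lambda u_1/2 .$$
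The slots occur in the following order.

1. *Prefill:* $k$ slots, each with known generation $(C-B+\mu)/k$.
2. For $j=1,\dots,n$:
   - *Plateau $j$:* $qK^{n-j}$ slots, each with known generation $pu_j$.
   - *Gust $j$:* one slot with generation $a_j$. For $j<n$, it is uncertain, with $a_j\in[0,\Lambda(u_{j+1}-u_j)]$. The last gust is known, with $a_n=\mu$.
3. *Lull:* $L$ slots with zero generation.
4. *Surge:* one slot with known generation $B$.

Put $w=qu_n$. Each plateau carries energy $pw$, so the plateaus together carry $S=npw$. We also write
$$M_j=\Lambda u_1+\sum_{l<j}a_l,\qquad h(\boldsymbol e)=\frac{M_n+S}{\Lambda}.$$

### C. The Randomized Algorithm

Call plateau $j$ *armed* if $M_j\ge\Lambda u_j-S$. This condition is known when the plateau begins, and $h(\boldsymbol e)$ is known before the lull. Hence Algorithm 1 is online. Indices of $x$ are taken modulo $n$.

> **Algorithm 1: Randomly Shifted Caps**
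>
> Draw $i$ uniformly from $[n]$;
>
> **for** $t=1,\dots,T$ **do**
>
> &emsp;**if** $t$ is in an armed plateau $j$ **then** $\theta_t=x_{i+j}u_j$;
>
> &emsp;**else if** $t$ is in the lull **then** $\theta_t=h(\boldsymbol e)$;
>
> &emsp;**else** $\theta_t=0$;
>
> &emsp;Charge or discharge by rule (3).

**Proposition 1.** *On the instance above, $\pi^*\ge p(1-\epsilon)/(1+\epsilon)$. Algorithm 1 is feasible for every input and every $i$. Moreover, each input $\boldsymbol e$ has an index $\ell$, independent of $i$, such that $R(\boldsymbol e)\le(1+\epsilon)x_{i+\ell}$.*

Theorem 2 follows by rescaling and discretizing $X$.

## VI. The Largest Gain from Randomization

### A. Exact Values

Let $\Psi$ be a real-valued functional on bounded random variables that is positively homogeneous and monotone under $\preceq$. The *$\Psi$-CR* of an algorithm is $\sup_{\boldsymbol e}\Psi(R(\boldsymbol e))$. Examples of $\Psi$ are the mean, quantiles, and
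$$\mathrm{CVaR}_\beta(X)=\inf_{y\in\mathbb R}\Big\{y+\frac{\mathbb E[X-y]^+}{1-\beta}\Big\},\qquad\beta\in[0,1),$$
which averages the worst $1-\beta$ fraction of outcomes [16]. Theorems 1 and 2 reduce the search over instances and algorithms to a search over one distribution.

**Corollary 1.** *Fix a device and $\pi>1$. The infimum of the $\Psi$-CR, over instances with $\pi^*\ge\pi$ and over randomized algorithms, equals*
$$\inf\{\Psi(X):\ X\ge1\text{ bounded},\ \mathrm{ex}_\rho(X)\ge\pi\}.$$

We next evaluate this infimum, together with three restricted versions.

**Theorem 3.** *Fix a device and $\pi>1$. In each case below, the infimum of the stated CR, over instances with $\pi^*\ge\pi$ and over randomized algorithms, equals $1+\gamma(\pi-1)$.*

| | Criterion and restriction | $\gamma$ |
|---|---|---|
| (a) | Expected CR | $\rho$ |
| (b) | $\mathrm{CVaR}_\beta$-CR | $\min\{1,\ \rho/(1-\beta)\}$ |
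| (c) | Expected CR, with $R\le1+\zeta(\pi-1)$ almost surely on each input, $\zeta>1$ | $\rho\zeta/(\zeta-1+\rho)$ |
| (d) | Expected CR, mixing at most $n\ge2$ deterministic algorithms | $\rho+(1-\rho)/n$ |
| (e) | Expected CR, with at most $m\ge1$ uncertain slots | $\rho+(1-\rho)/(m+1)$ |

Taking $\pi=\pi^*$ in (a) shows that the expected CR is at least $1+\rho(\pi^*-1)$ on every instance. By (d) and (e), half of the largest possible gain can be approached with one coin toss and one uncertain slot. By (b), pCR-PIM$(\pi^*)$ is optimal under $\mathrm{CVaR}_\beta$ on all instances exactly when $\beta$ is at least the round-trip loss $1-\rho$.

### B. Finite Horizons

Our construction needs a long horizon to approach the limit in (a). The next theorem shows that every construction does.

**Theorem 4.** *Fix a device with $\rho<1$, and fix $\pi>1$. As $T\to\infty$, the infimum of the expected CR, over instances with $\pi^*\ge\pi$ and at most $T$ slots and over randomized algorithms, is*
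$$1+\rho(\pi-1)+\Theta\Big(\frac{\log\log T}{\log T}\Big).$$
*The implied constants may depend on the device and on $\pi$.*

### C. Numerical Illustration

The simulations in [1] use $\eta_c=\eta_d=0.85$, so that $\rho=0.7225$. Table I evaluates Theorem 3 for this efficiency and the illustrative value $\pi=1.2$. Randomization removes at most 27.75% of the excess $\pi^*-1$. It removes none for an operator who averages over the worst 72% of outcomes.

*Table I: Limits for $\rho=0.7225$ and $\pi=1.2$.*

| Setting | $\gamma$ | Infimum of the CR |
|---|---|---|
| Expected CR | 0.7225 | 1.1445 |
| At most 20 uncertain slots | 0.7357 | 1.1471 |
| $\mathrm{CVaR}_{0.1}$ | 0.8028 | 1.1606 |
| Realized ratio at most 1.4 | 0.8389 | 1.1678 |
| One coin toss | 0.8613 | 1.1723 |
| $\mathrm{CVaR}_\beta$ with $\beta\ge0.2775$ | 1 | 1.2 |

## VII. Conclusion

We have determined how far randomization can improve on the optimal deterministic algorithm for PIM, over all instances with a given device. The round-trip efficiency fixes an expectile of the realized ratio whose worst-case value randomization cannot lower. Every bounded distribution consistent with this constraint can be approached as a guarantee on some instance.

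The lower bounds also apply when all slots share one generation interval, as in the simulations of [1]. Our matching instances do not have that form, and we leave the largest gain in that subclass open.

## References

[1] Y. Mo, J. Su, and M. Chen, "Competitive online algorithms for smoothing renewable generation with energy storage," manuscript.

[2] B. Hunsaker, A. J. Kleywegt, M. W. P. Savelsbergh, and C. A. Tovey, "Optimal online algorithms for minimax resource scheduling," *SIAM J. Discrete Math.*, vol. 16, pp. 555–590, 2003.

[3] A. Bar-Noy, Y. Feng, M. P. Johnson, and O. Liu, "When to reap and when to sow – Lowering peak usage with realistic batteries," in *Proc. WEA*, 2008, pp. 194–207.

[4] S. Zhao, X. Lin, and M. Chen, "Robust online algorithms for peak-minimizing EV charging under multistage uncertainty," *IEEE Trans. Autom. Control*, vol. 62, pp. 5739–5754, 2017.

[5] Q. Lin, H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig, and Y. Xiao, "Competitive online optimization under inventory constraints," in *Proc. ACM SIGMETRICS*, 2019.

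[6] Y. Zhang, M. H. Hajiesmaili, S. Cai, M. Chen, and Q. Zhu, "Peak-aware online economic dispatching for microgrids," *IEEE Trans. Smart Grid*, vol. 9, pp. 323–335, 2018.

[7] Y. Mo, Q. Lin, M. Chen, and S. J. Qin, "Optimal online peak minimization using energy storage," arXiv:2103.00005.

[8] M. Chrobak and C. Kenyon-Mathieu, "Competitiveness via doubling," *ACM SIGACT News*, vol. 37, no. 4, 2006.

[9] N. Reingold, J. Westbrook, and D. D. Sleator, "Randomized competitive algorithms for the list update problem," *Algorithmica*, vol. 11, pp. 15–32, 1994.

[10] M. Dinitz, S. Im, T. Lavastida, B. Moseley, and S. Vassilvitskii, "Controlling tail risk in online ski-rental," in *Proc. SODA*, 2024, arXiv:2308.05067.

[11] M. Basiak, M. Bienkowski, Y. Shin, and A. Tatarczuk, "Pure tail constraints for online problems," arXiv:2609.35337, 2026.

[12] N. Christianson, B. Sun, S. Low, and A. Wierman, "Risk-sensitive online algorithms," in *Proc. COLT*, 2024, arXiv:2405.09859.

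[13] W. K. Newey and J. L. Powell, "Asymmetric least squares estimation and testing," *Econometrica*, vol. 55, pp. 819–847, 1987.

[14] F. Bellini, B. Klar, A. Müller, and E. Rosazza Gianin, "Generalized quantiles as risk measures," *Insurance Math. Econom.*, vol. 54, pp. 41–48, 2014.

[15] M. Tadese and S. Drapeau, "Relative bound and asymptotic comparison of expectile with respect to expected shortfall," *Insurance Math. Econom.*, vol. 93, 2020.

[16] R. T. Rockafellar and S. Uryasev, "Conditional value-at-risk for general loss distributions," *J. Banking Finance*, vol. 26, pp. 1443–1471, 2002.

## Appendix

### A. Proof of Lemma 1

Suppose that a feasible schedule has $f_t\le\theta_t$ for all $t$. Then $e_t-\theta_t\le e_t-f_t\le\bar\delta_c$. By (1), we have $\hat g(e_t-\theta_t)\le(s_t-s_{t-1})/\eta_c$. Summing over $J$ gives (2).

Conversely, rule (3) respects the caps, the rate limits, and the bilinear constraint. It has $\delta^c_t\le e_t$ because $\theta_t\ge0$. It also obeys the standard queueing recursion
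$$s_t/\eta_c=[\,s_{t-1}/\eta_c+\hat g(e_t-\theta_t)\,]^+ .$$
Since $s_0=0$, the value $s_t/\eta_c$ is either zero or a positive sum of the form (2) over an interval ending at $t$. Hence $0\le s_t\le c$. ∎

### B. Proofs of Lemma 2 and Theorem 1

For $y\ge1$, let
$$G(y)=\max_{\boldsymbol e\in\mathcal E,\ J}\ \sum_{t\in J}\hat g(e_t-yv(\boldsymbol e^t)),$$
where $J$ ranges over intervals. Since $v$ is continuous and $\mathcal E$ is compact, the maximum is attained and $G$ is continuous.

The caps $yv(\boldsymbol e^t)$ can be computed online and are at most $yv(\boldsymbol e)$. They satisfy $e_t-yv(\boldsymbol e^t)\le e_t-v(\boldsymbol e^t)\le\bar\delta_c$. By Lemma 1, $G(y)\le C$ therefore implies $\pi^*\le y$. Thus $G(y)>C$ for $1\le y<\pi$, and so $G(\pi)\ge C$. Choose $\boldsymbol e$ and $J$ that attain $G(\pi)$, and set
$$U=\{t\in J:\ e_t-\pi v_t\ge-\bar\delta_d\}.$$
This set is nonempty because $C>0$.

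Fix a deterministic algorithm. The profiles $\boldsymbol e$ and $\boldsymbol e^t$ agree through slot $t$, so $P_t\le R(\boldsymbol e^t)v_t$. Together with $R\ge1$, this gives $1+(\pi-1)Z_t\le R(\boldsymbol e^t)$.

The caps $P_t$ are feasible for $\boldsymbol e$. By (2),
$$\sum_{t\in J}\big(\hat g(e_t-P_t)-\hat g(e_t-\pi v_t)\big)\le0 .$$
For $t\in J\setminus U$, the summand is nonnegative, because $\hat g(e_t-\pi v_t)$ is the minimum value of $\hat g$. For $t\in U$, we have $\hat g(e_t-\pi v_t)=g(e_t-\pi v_t)$. Since $\hat g\ge g$ and $g$ is superadditive, the summand is then at least
$$g(\pi v_t-P_t)\ \ge\ g(\pi v_t-\max\{v_t,P_t\})=(\pi-1)\,v_t\,(1-\phi(Z_t)).$$
Summing over $U$ proves (7), and hence Lemma 2.

Theorem 1 is trivial if $\pi^*=1$. Otherwise, apply Lemma 2 with $\pi=\pi^*$ and take expectations in (7). Some $t\in U$ has $\mathbb E\phi(Z_t)\ge1$. By (5) and the monotonicity of $\phi$, we obtain $\mathrm{ex}_\rho(R(\boldsymbol e^t))\ge\pi^*$. ∎

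### C. Proof of Proposition 1

*1) Preliminary Estimates:* We have $S=npq\rho B/L$, $\mu=B/(2K^{n-1})$, and $T-L\le k+n+qK^n$. The choice of $L$, together with $2p\le K$, gives
$$S\le\epsilon\mu/k,\qquad Ku_n\le\min\{B,\bar\delta_d\},\qquad T\le(1+\epsilon)L.\tag{9}$$
In particular, $S\le B/2$ and $S/\Lambda\le\epsilon u_1$. Since $M_n\le\Lambda u_n=B$, we also have $h(\boldsymbol e)\le2u_n\le Ku_n$.

All generation amounts lie in $[0,B]$, and $B\le\bar\delta_c$. For caps in $[0,Ku_n]$, the rate condition of Lemma 1 therefore holds, and we may replace $\hat g$ by $g$ in (2). We repeatedly use
$$e-\theta/\rho\ \le\ g(e-\theta)\ \le\ e\qquad(e,\theta\ge0).\tag{10}$$

Let $A$ be the set of slots before the lull. Its total generation is
$$\sum_{t\in A}e_t=C-B+M_n+S\ \le\ C+S.\tag{11}$$
The $k+n$ slots of $A$ outside the plateaus carry $C-B+M_n\le C$.

*2) Reduction to One Constraint:* Consider caps in $[0,Ku_n]$ that are at least $h(\boldsymbol e)$ during the lull. We claim that they are feasible whenever
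$$\sum_{t\in A}g(e_t-\theta_t)\le C.\tag{12}$$
We check (2) for each interval $J$.

Suppose that $J$ contains the surge. If $J$ does not meet $A$, its sum is at most $B\le C$. Otherwise, $J$ contains the whole lull, which contributes at most $-Lh(\boldsymbol e)/\rho=-(M_n+S)$. By (10) and (11), the sum is then at most
$$(C-B+M_n+S)-(M_n+S)+B=C.$$

Suppose that $J$ does not contain the surge. The lull terms are nonpositive, so we may assume $J\subseteq A$. The case $J=A$ is (12). Any other $J$ omits the first or the last slot of $A$. Each of these slots has generation at least $\mu/k\ge S$, so the sum is at most $C$ by (10) and (11). This proves the claim.

*3) The Offline Peak:* The total generation over $[T]$ is $C+M_n+S$. Apply (2) with $J=[T]$ and the constant cap $v(\boldsymbol e)$. Using $\hat g\ge g$ and (10), we get $C\ge C+M_n+S-Tv(\boldsymbol e)/\rho$. Hence
$$v(\boldsymbol e)\ \ge\ \frac LT\,h(\boldsymbol e)\ \ge\ \frac{h(\boldsymbol e)}{1+\epsilon}>0\qquad\forall\boldsymbol e\in\mathcal E.\tag{13}$$

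For $j\in[n]$, let $\boldsymbol y^{(j)}$ be the profile with gusts $1,\dots,j-1$ at their upper bounds and gusts $j,\dots,n-1$ at zero. It has $M_n=\Lambda u_j$. We claim that
$$v(\boldsymbol y^{(j)})\ \le\ h(\boldsymbol y^{(j)})=u_j+S/\Lambda\ \le\ (1+\epsilon)u_j.\tag{14}$$
It suffices to verify (12) for the constant cap $h(\boldsymbol y^{(j)})$.

If $j<n$, then $M_n\le B/2$, so the total generation in (11) is at most $C$. If $j=n$, the cap is at least $u_n=Ku_{n-1}$. Plateau $n$ then contributes at most $w(p-1)$, and plateau $n-1$ contributes at most $wg(p-K)\le-wp$. The earlier plateaus contribute at most zero, and the other slots at most $C$. Thus (12) holds in both cases.

*4) Deterministic Algorithms:* Suppose that a deterministic algorithm has CR at most $p(1-\epsilon)/(1+\epsilon)$. Run it on $\boldsymbol y^{(n)}$. This profile agrees with $\boldsymbol y^{(j)}$ through the end of plateau $j$. By (14), the injection is at most $(1-\epsilon)pu_j$ on plateau $j$, and at most $pu_n$ in every slot.

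Each plateau therefore contributes at least $\epsilon pw$ to $\sum_{t\in A}g(e_t-f_t)$. The other $k+n$ slots of $A$ carry exactly $C$. By (10) and the choice of $q$,
$$\sum_{t\in A}g(e_t-f_t)\ \ge\ C+pu_n\Big(\epsilon nq-\frac{k+n}{\rho}\Big)>C .$$
By (1), the storage overflows, which is a contradiction. Hence $\pi^*\ge p(1-\epsilon)/(1+\epsilon)$.

*5) Feasibility of Algorithm 1:* Its caps meet the assumptions of Step 2, so we verify (12). If all plateaus are armed, then (8) gives
$$\sum_{t\in A}g(e_t-\theta_t)\ \le\ C+w\sum_{j=1}^ng(p-x_{i+j})\ \le\ C.$$
If some plateau $j$ is not armed, then
$$M_n\le M_j+\Lambda(u_n-u_j)<B-S .$$
The total generation in (11) is then less than $C$, and (12) follows from (10).

*6) Ratio of Algorithm 1:* Plateau 1 is always armed. Let $\ell$ be the last armed plateau, which depends only on the input. Then
$$u_\ell\le(M_\ell+S)/\Lambda\le h(\boldsymbol e).$$
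The caps on earlier plateaus are at most $Ku_{\ell-1}=u_\ell$. Every cap is therefore at most $x_{i+\ell}\,h(\boldsymbol e)$. By (13), $R(\boldsymbol e)\le(1+\epsilon)x_{i+\ell}$. ∎

### D. Proofs of Theorem 2 and Corollary 1

First, let $X$ be uniform on $x_1,\dots,x_n$. Put $\epsilon'=\epsilon/5$ and $\kappa=(1+\epsilon')/(1-\epsilon')$. The values $p=\kappa\pi$ and $\kappa x_1,\dots,\kappa x_n$ satisfy (8) with equality. Apply Proposition 1 to them with accuracy $\epsilon'$. It gives $\pi^*\ge\pi$. Since $i+\ell$ is uniform modulo $n$, it also gives $R(\boldsymbol e)\preceq(1+\epsilon')\kappa X$. Finally, $(1+\epsilon')\kappa\le1+5\epsilon'=1+\epsilon$.

For general $X$, write $X=Q(\omega)$, with $Q$ nondecreasing and $\omega$ uniform on $(0,1)$. Divide $(0,1)$ into $n$ equal intervals, and replace $Q$ by its infimum on each. The resulting variable $X_n$ is uniform on a list of $n$ values, and it satisfies $1\le X_n\le X$ and $\mathbb E(X-X_n)\le\|X\|_\infty/n$. The slopes of $g$ lie in $[1,1/\rho]$, so
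$$\pi-\frac{\|X\|_\infty}{n\rho}\ \le\ \mathrm{ex}_\rho(X_n)\ \le\ \pi .$$
Choose $n\ge2$ such that $\kappa_n=\pi/\mathrm{ex}_\rho(X_n)\le1+\epsilon/3$. Apply the uniform case to $\kappa_nX_n$ with accuracy $\epsilon/3$. This gives $\pi^*\ge\pi$ and $R(\boldsymbol e)\preceq(1+\epsilon)X$.

In both cases, Theorem 1 yields $\pi^*\le\mathrm{ex}_\rho((1+\epsilon)X)=(1+\epsilon)\pi$. This proves Theorem 2.

For Corollary 1, Theorem 1 provides an input for which $X=R(\boldsymbol e)$ is admissible in the infimum. Conversely, for each admissible $X$, Theorem 2 provides an instance with $\pi^*\ge\pi$ and an algorithm with $\Psi$-CR at most $(1+\epsilon)\Psi(X)$. Let $\epsilon\to0$. ∎

### E. Proof of Theorem 3

Write $X=1+(\pi-1)Z$. By (5), the condition $\mathrm{ex}_\rho(X)\ge\pi$ becomes $\mathbb E\phi(Z)\ge1$. Convexity and $\phi(0)=0$ give
$$\phi(z)\le z\,\phi(\zeta)/\zeta\qquad(0\le z\le\zeta).\tag{15}$$

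*1) Upper Bounds:* For $\xi\ge1$, let $Z^{(\xi)}$ equal $\xi$ with probability $1/\phi(\xi)$, and zero otherwise. Then
$$\mathbb E\phi(Z^{(\xi)})=1,\qquad\mathbb EZ^{(\xi)}=\frac{\rho\xi}{\xi-1+\rho}.$$
We apply Theorem 2 to $1+(\pi-1)Z^{(\xi)}$ and let $\epsilon\to0$.

For (a), let $\xi\to\infty$. For (b), either take $\xi=1$, or let $\xi\to\infty$ and use $\mathrm{CVaR}_\beta(Z)\le\mathbb EZ/(1-\beta)$. For (c), take $\xi<\zeta$, so that the restriction holds for small $\epsilon$, and then let $\xi\uparrow\zeta$.

For (d), take $\xi=1+\rho(n-1)$. Then $\phi(\xi)=n$, so $Z^{(\xi)}$ is uniform on a list of $n$ values. Its mean is $\rho+(1-\rho)/n$. The same choice with $n=m+1$ proves the upper bound in (e).

*2) Lower Bounds in (a)–(c):* By Theorem 1, some input has $\mathbb E\phi(Z)\ge1$, where $Z=(R-1)/(\pi-1)$. For $y\in[0,1]$, we have $\phi(z)\le y+[z-y]^+/\rho$, so $\mathbb E[Z-y]^+\ge\rho(1-y)$. It follows that
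$$y+\frac{\mathbb E[Z-y]^+}{1-\beta}\ \ge\ y+(1-y)\frac{\rho}{1-\beta}\ \ge\ \min\Big\{1,\frac\rho{1-\beta}\Big\}.$$
For $y>1$, the left side exceeds one. For $y<0$, it is at least its value at zero. This proves (b), and (a) is the case $\beta=0$. In (c), we have $Z\le\zeta$, so (15) gives $\mathbb EZ\ge\zeta/\phi(\zeta)=\rho\zeta/(\zeta-1+\rho)$.

*3) Lower Bound in (d):* Let the expected CR be $1+\gamma(\pi-1)$. The claimed bound decreases in $n$, so we may assume that exactly $n$ algorithms have positive probabilities $\alpha_1,\dots,\alpha_n$. Let $Z^i_t$ be the values in Lemma 2 for algorithm $i$. Then $\sum_i\alpha_iZ^i_t\le\gamma$, so $Z^i_t\le\zeta_i:=\gamma/\alpha_i$. By (7), $\zeta_i\ge1$. By (7) and (15),
$$\frac1{\phi(\zeta_i)}\le\frac{\alpha_i}\gamma\sum_{t\in U}\lambda_tZ^i_t .$$
Summing over $i$ gives
$$1\ \ge\ \sum_{i=1}^n\frac{\rho\alpha_i}{\gamma-(1-\rho)\alpha_i}\ \ge\ \frac{n\rho}{n\gamma-(1-\rho)} .$$
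The last step is Jensen's inequality, since the summand is convex in $\alpha_i\in[0,\gamma]$. Hence $\gamma\ge\rho+(1-\rho)/n$.

*4) Lower Bound in (e):* We use the standard concavity cut from global optimization. We have $\boldsymbol e^t=\boldsymbol e^{t-1}$ unless slot $t$ is uncertain. The profiles $\boldsymbol e^t$, $t\in U$, therefore take $n\le m+1$ distinct values.

Let $\nu_l>0$ be the total weight of the $l$th profile, and let $W_l=(R-1)/(\pi-1)$ on that profile. By Lemma 2, every outcome satisfies $\sum_l\nu_l\phi(W_l)\ge1$. Put $\zeta_l=1-\rho+\rho/\nu_l$, so that $\phi(\zeta_l)=1/\nu_l$. Every outcome then satisfies $\sum_lW_l/\zeta_l\ge1$. This is immediate if some $W_l\ge\zeta_l$, and it follows from (15) otherwise.

If the expected CR is $1+\gamma(\pi-1)$, then $\mathbb EW_l\le\gamma$. Taking expectations and using concavity in $\nu_l$, we get
$$1\ \le\ \gamma\sum_{l=1}^n\frac{\nu_l}{\rho+(1-\rho)\nu_l}\ \le\ \frac{\gamma}{\rho+(1-\rho)/n}.$$
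Since $n\le m+1$, the bound follows. ∎

### F. Proof of Theorem 4

*1) Upper Bound:* Use the instance from the proof of Theorem 3(d) with $\epsilon=1/n$. The expected CR is at most $1+\rho(\pi-1)+O(1/n)$. The parameters of Section V-B satisfy $k=O(1)$, $K=O(n)$, and $q=O(n)$. The horizon is at most $2L=O(n^3K^n)$, which is at most $n^{2n}$ for large $n$. Choosing $n=\lfloor\ln T/(2\ln\ln T)\rfloor$ makes this at most $T$.

*2) Lower Bound:* Consider an instance with $\pi^*\ge\pi$ and at most $T$ slots, and an algorithm with expected CR $1+\gamma(\pi-1)$. We may assume $\gamma\le1$. In the notation of Lemma 2, $\mathbb EZ_t\le\gamma$. Put $F=\sum_{t\in U}\lambda_t\min\{Z_t,1\}$. By (4) and (7), every outcome satisfies
$$\sum_{t\in U}\lambda_tZ_t\ \ge\ \rho+(1-\rho)F.\tag{16}$$
Thus $\gamma\ge\rho+(1-\rho)\mathbb EF$, and it remains to bound $\mathbb EF$ from below.

Let $T$ be large, and set
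$$D=\sqrt{\ln T},\qquad N=\Big\lceil\frac{4\ln T}{\ln\ln T}\Big\rceil,\qquad H=\frac{\pi D}{\pi-1},\qquad\bar v=\max_{t\in U}v_t .$$
For $l\in[N]$, let group $l$ consist of the slots $t\in U$ with $\bar vD^{-l}<v_t\le\bar vD^{1-l}$. Since $D^N\ge T^2$, the slots of $U$ in no group have total weight at most $1/T\le\rho/8$.

Call a grouped slot $t$ *heavy* if the slots $r\ge t$ in its group have total weight at least $\rho/(8N)$. In each group, the non-heavy slots form a suffix of weight less than $\rho/(8N)$. All non-heavy slots of $U$, grouped or not, therefore have total weight at most $\rho/4$.

By Markov's inequality, with probability at least $1/2$ these slots contribute at most $\rho/2$ to the left side of (16). On that event,
$$\sum_{t\text{ heavy}}\lambda_tZ_t\ge\rho/2,$$
and there are two cases.

- Every heavy slot has $Z_t<H$. Then $\min\{Z_t,1\}\ge Z_t/H$ on these slots, so $F\ge\rho/(2H)$.
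- Some heavy slot $t$ has $Z_t\ge H$. The right side of (6) is nondecreasing in time. Every $r\ge t$ in the same group therefore satisfies
$$1+(\pi-1)Z_r\ \ge\ (\pi-1)H\,v_t/v_r\ \ge\ \pi .$$
Thus $Z_r\ge1$ for all such $r$, and $F\ge\rho/(8N)$.

For large $T$, we have $H\le4N$, so $\mathbb EF\ge\rho/(16N)$. Consequently,
$$\gamma\ \ge\ \rho+\frac{\rho(1-\rho)}{16N}=\rho+\Omega\Big(\frac{\log\log T}{\log T}\Big).\qquad∎$$
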